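# The optimal regret exponent for constrained robust Bayesian optimization with decision-dependent uncertainty sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained adversarially robust Bayesian optimization (CARBO) minimizes a worst-case black-box objective under worst-case black-box constraints, with an uncertainty set that may depend on the design. For Matérn priors of smoothness $\nu$, with $p_1$ design variables and $p_2$ uncertain variables, its known regret bound is $\tilde O(T^{(\nu+p)/(2\nu+p)})$, where $p=p_1+p_2$. We prove that $p$ can always be replaced by an explicit $D<p$. For $\nu\ge2$ and $p_2\ge2$ we obtain $D=p_2-1$, whatever the number of design variables. A lower bound for all algorithms matches the new rate up to logarithmic factors whenever $p_2\ge2$ or $\nu<1$. We also remove the constraint qualification from the convergence theory of CARBO.

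**KEYWORDS:** decision-dependent uncertainty, exact penalty functions, Gaussian processes, regret lower bounds, robust Bayesian optimization

## 1 | INTRODUCTION

An engineering design has to work under conditions that its designer does not control, and the range of those conditions often depends on the design itself. When performance can be measured only through costly and noisy experiments, one needs to know how many experiments a robust design requires.

Bayesian optimization (BO) addresses this question with Gaussian process (GP) models. The confidence-bound analysis of Srinivas et al. [1] was carried over to min–max problems in Refs. [2,3]. Kudva, Sorourifar, and Paulson [4] then introduced CARBO, which handles worst-case constraints and decision-dependent uncertainty sets. Their Theorem 2 bounds a penalty-based regret by $\tilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain and $\tilde O$ hides logarithmic factors. For Matérn kernels on a $p$-dimensional domain, this is $\tilde O(T^{(\nu+p)/(2\nu+p)})$ [5,6]. Their Theorem 3 deduces convergence under a constraint qualification. Later guarantees for constrained BO [7,8] are also expressed through $\gamma_T$. Lower bounds and refinements for robust problems [9,10] concern a worst-case function in a reproducing kernel Hilbert space, which is a different model from a random draw from the prior.

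Much more is known when there are no uncertainties or constraints. Following Scarlett [11], Iwazaki [6] proved $\tilde O(\sqrt T)$ regret for sufficiently smooth Matérn priors. Takeno and Iwazaki [12] extended this to all $\nu>2$, and Zheng [13] obtained the corresponding bound in expectation by counting grid cells that contain near-optimal points. These arguments rely on the queries collecting near one point. A robust algorithm must also examine the scenarios that could be worst for each promising design, and these can be spread widely.

In this article, we determine the cost of this additional search. Define

$$d=p_2-\min\{\nu,1\},\qquad s=\min\Big\{2,\ \nu+\frac d2\Big\},\qquad D=d+p_1\Big(1-\frac\nu s\Big)^+,\qquad \kappa=\frac{\nu+D}{2\nu+D}.\tag{1}$$

Suppose that $p_2\ge2$ or $\nu<1$. We show that CARBO has regret $\tilde O(T^\kappa)$, uniformly over uncertainty sets (Theorems 2 and 3), and that no algorithm has a smaller exponent (Theorem 4). Since $0<D<p$, the information-gain bound is loose by a power of $T$, while the $\sqrt T$ rate of nominal BO is unattainable. The reason is geometric. At accuracy $\epsilon$, the competing designs occupy a region of width about $\epsilon^{1/s}$. For each of them, the relevant scenarios lie near a level set of dimension $d$.

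Several ideas in the proofs come from earlier work. Local information gain was used in Refs. [6,13,14], and the dimension of a level set governs its estimation in Refs. [15,16]. We count near-optimal designs with a Gaussian form of the isolation argument [17,18]. Our level-set bounds use the moment method of local nondeterminism [19] and polynomial approximation in the spirit of Yomdin [20]. The hard instances are modeled on Talagrand's random monotone formulas [21].

Section 2 formulates the problem, and Section 3 recalls the GP model and CARBO. The results are proved in Section 4. Section 5 discusses their use and scope, and Section 6 concludes.

## 2 | PROBLEM FORMULATION

Let $\mathcal F=\{f,g_1,\dots,g_m\}$ be unknown functions of $x=(\theta,w)\in[0,1]^{p_1}\times[0,1]^{p_2}$, with $p_1,p_2\ge1$ and $m\ge0$. Put

$$F(\theta)=\max_{w\in\mathcal W(\theta)}f(\theta,w),\qquad G_i(\theta)=\max_{w\in\mathcal W(\theta)}g_i(\theta,w),\qquad V(\theta)=\sum_{i=1}^mG_i(\theta)^+ .$$

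The problem is to attain $F^\star=\min\{F(\theta):\theta\in\Theta,\ V(\theta)=0\}$, with $F^\star=+\infty$ if no design is feasible. We call the known pair $(\Theta,\mathcal W)$ an *instance*.

**Assumption 1.** *The sets $\Theta\subset[0,1]^{p_1}$ and $\mathcal W(\theta)\subset[0,1]^{p_2}$ are nonempty and compact, and $\mathcal W$ is lower semicontinuous.*

Semicontinuity ensures that minima over $\theta$ are attained, and it is automatic for finite $\Theta$. No modulus of continuity is assumed.

**Assumption 2.** *The functions $v\in\mathcal F$ are independent centered GPs with known Matérn kernels $\mathsf k_v$ of common smoothness $\nu\in(0,\infty)$. Each evaluation of $v$ has independent $\mathcal N(0,\sigma_v^2)$ noise, with $\sigma_v>0$.*

**Assumption 3.** *Either $p_2\ge2$ or $\nu<1$.*

These assumptions are in force throughout, and Remark 1 covers the case excluded by Assumption 3. As in Ref. [4], the *penalty-based robust-regret* with weight $\lambda\ge0$ is

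$$r(\theta;\lambda)=F(\theta)+\lambda V(\theta)-F^\star .$$

For $m=0$, this is the ordinary robust regret.

## 3 | CONSTRAINED ADVERSARIALLY ROBUST BAYESIAN OPTIMIZATION

### 3.1 | Gaussian process model

Let the horizon $T$ be large and put $L=\log T$. Constants $c,C>0$ may depend on the priors, noise levels, dimensions, $m$, and fixed tuning parameters. They never depend on $T$ or the instance. We write $a\lesssim b$ for $a\le L^Cb$.

A *scale* is a deterministic number in $[T^{-C},1]$. For dyadic $h$, an *$h$-cube* is a closed cell of the grid of mesh $h$. A quantity is *negligible* if it is $O(e^{-cL^2})$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We may intersect polynomially many such events.

We use three standard facts [22–24].

**(G1)** The reproducing kernel Hilbert space $\mathcal H$ of $\mathsf k_v$ on $\mathbb R^p$ is the Sobolev space of order $\nu+p/2$, with an equivalent norm.

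**(G2)** (Dudley and Borell) Let $Z$ be a continuous centered Gaussian field on a unit cube. Suppose its standard deviation is at most $a$ and $\|Z(x)-Z(x')\|_{L^2}\le aA|x-x'|^\gamma$, with $A\ge2$ and $\gamma>0$. Then $\mathbb P\{\sup|Z|>a(C_\gamma\sqrt{\log A}+z)\}\le2e^{-z^2/2}$.

**(G3)** (Cameron–Martin) For $\psi\in\mathcal H$, the laws of $v+\psi$ and $v$ are equivalent. Under the former, the log-likelihood ratio has law $\mathcal N(\|\psi\|_{\mathcal H}^2/2,\|\psi\|_{\mathcal H}^2)$. Hence, for every measurable $B$,

$$\|\psi\|_{\mathcal H}\le1/L\quad\Longrightarrow\quad\mathbb P\{v+\psi\in B\}\le e\,\mathbb P\{v\in B\}+\text{negligible}.\tag{2}$$

The same holds for a standard Gaussian vector and the Euclidean norm. Moreover, every uniform neighborhood of a smooth function on the cube has positive probability, as does every $C^1$ neighborhood if $\nu>1$.

Put $k=\lceil\nu\rceil-1$. For a scale $h$ and $|x-x'|\le Ch$, the Matérn covariance gives $\mathbb E|\nabla^kv(x)-\nabla^kv(x')|^2\le CLh^{2(\nu-k)}$. By (G2), w.o.p.,

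$$\|v\|_{C^k}\lesssim1,\qquad|\nabla^kv(x)-\nabla^kv(x')|\lesssim h^{\nu-k}\quad\text{whenever }|x-x'|\le Ch.\tag{3}$$

Fix a nonnegative $\phi\in C_c^\infty((-1,1)^p)$ with $\sum_{j\in\mathbb Z^p}\phi(x-j)^2=1$. For dyadic $h$, let $\phi_j(x)=\phi(x/h-j)$, $j\in\{0,\dots,1/h\}^p$. At each point of the unit cube, at most $2^p$ of these functions are nonzero, and $1\le\sum_j\phi_j\le2^p$.

**Lemma 1.** *(Local Independent Randomness) There is $c_0>0$ with the following properties.*

*(a) For $\tau\le c_0h^\nu$, one can write $v=u+\tau\sum_j\xi_j\phi_j$, where the $\xi_j$ are independent standard normals, independent of the continuous field $u$.*

*(b) For $0<h\le1$, the variance of $v(x)$ given finitely many values at distance at least $h$ from $x$ is at least $c_0^2h^{2\nu}$.*

*Proof.* Bounded overlap, (G1), and scaling give $\|\sum a_j\phi_j\|_{\mathcal H}^2\le Ch^{-2\nu}\sum a_j^2$. Every finitely supported signed measure $\mu$ satisfies $\mu(\psi)^2\le\|\psi\|_{\mathcal H}^2\operatorname{Var}\mu(v)$. Optimizing over $(a_j)$ yields $\sum_j\mu(\phi_j)^2\le Ch^{-2\nu}\operatorname{Var}\mu(v)$. Thus $\mathsf k_v-\tau^2\sum\phi_j\otimes\phi_j$ is a covariance whose increments are dominated by those of $v$, which proves (a).

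For (b), apply the same inequality with $\mu(v)$ the prediction error and $\psi$ a bump of radius $h$ satisfying $\psi(x)=1$. ∎

### 3.2 | Overview of the CARBO algorithm

Let $\mu_{v,t}$ and $\sigma_{v,t}$ be the posterior mean and standard deviation after $t$ iterations. The confidence bounds $\mathrm{UCB}_{v,t-1}$ and $\mathrm{LCB}_{v,t-1}$ are $\mu_{v,t-1}\pm\beta_t^{1/2}\sigma_{v,t-1}$. Ties are broken measurably.

**Algorithm 1 (CARBO [4]).** Fix $\rho>0$. For $t=1,\dots,T$:

1. Choose $\theta_t\in\Theta$ to minimize
$$\max_{w\in\mathcal W(\theta)}\mathrm{LCB}_{f,t-1}(\theta,w)+\rho\sum_i\Big(\max_{w\in\mathcal W(\theta)}\mathrm{LCB}_{g_i,t-1}(\theta,w)\Big)^+ .$$
2. For each $v\in\mathcal F$, evaluate $v$ at a maximizer $x_{v,t}$ of $\mathrm{UCB}_{v,t-1}$ over $\{\theta_t\}\times\mathcal W(\theta_t)$. Denote the maximum by $U_{v,t}$.

The recommendation $\theta_T^r$ is the design $\theta_t$ with the smallest value of $U_{f,t}+\rho\sum_iU_{g_i,t}^+$.

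## 4 | THEORETICAL GUARANTEES

We first show that an exact penalty exists almost surely. We then bound the regret of CARBO, deduce its rate of convergence, and prove the lower bound.

### 4.1 | Exact penalties without a constraint qualification

For a feasible problem, let $\bar\rho$ be the least $\lambda\ge0$ such that $r(\theta;\lambda)\ge0$ on $\Theta$. The following result combines Clarke's generic calmness argument [25] with (G3).

**Theorem 1.** *(Almost Sure Exactness) Almost surely, either the problem is infeasible or $\bar\rho<\infty$.*

*Proof.* Assume $m\ge1$, since otherwise $\bar\rho=0$. The function $\Gamma(z)=\inf\{F(\theta):\max_iG_i(\theta)\le z\}$ is nonincreasing and bounded below. Call $z$ bad if $\Gamma(z)<\infty$ and $\sup_{a>0}[\Gamma(z)-\Gamma(z+a)]/a=\infty$.

A monotone function is differentiable almost everywhere, so the bad values form a Lebesgue-null set. By Fubini's theorem, some deterministic $z$ is bad with probability zero. Subtracting $z$ from every $g_i$ preserves null events by (G3). Hence $0$ is almost surely not bad.

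For a feasible problem, there is therefore a finite $\lambda$ with $\Gamma(a)\ge F^\star-\lambda a$ for all $a\ge0$. Finally, $F(\theta)\ge\Gamma(V(\theta))$. ∎

### 4.2 | Upper bound on cumulative penalty-based robust-regret

Let $\mathcal C_t$ be the event that $\mathrm{LCB}_{v,t-1}\le v\le\mathrm{UCB}_{v,t-1}$ on the whole cube for all $v\in\mathcal F$.

**Lemma 2.** *(GP Confidence Bounds) There is $b_0$ such that $\beta_t=b\log((t+1)/\alpha)$, with $b\ge b_0$ and $\alpha\in(0,1)$, gives $\mathbb P(\mathcal C_t^c)\le\alpha(t+1)^{-3}$.*

*Proof.* In feature space, the posterior covariance operator lies between $(1+t\,\mathsf k_v(0,0)/\sigma_v^2)^{-1}I$ and $I$. Thus $\sigma_{v,t-1}^2\ge c/t$, and posterior increments are dominated by prior increments. Given the history, (G2) applies to $(v-\mu_{v,t-1})/\sigma_{v,t-1}$ with $a=1$, $A=C\sqrt t$, and $\gamma=\min\{\nu,1\}/2$. Take a union bound over $v$. ∎

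We use this $\beta_t$ from now on. Put $P=F+\rho V$ and $P^\star=\min_\Theta P\le F^\star$, and define

$$\Theta_\epsilon=\{\theta\in\Theta:P(\theta)\le P^\star+\epsilon,\ \rho V(\theta)\le\epsilon\},\qquad\bar r_t(\lambda)=U_{f,t}+\lambda\sum_iU_{g_i,t}^+-F^\star .$$

On $\mathcal C_t$ we have $r(\theta_t;\lambda)\le\bar r_t(\lambda)$. Call $v$ *active* at iteration $t$ if $v=f$ or $U_{v,t}>0$. Let $\omega_t$ be the largest width $2\beta_t^{1/2}\sigma_{v,t-1}(x_{v,t})$ among active $v$. Set $y_f=P^\star$ and $y_{g_i}=0$.

The next lemma starts from the inequality in Lemma 3 of Ref. [4] and extracts from it the location of the queries.

**Lemma 3.** *(Location of Costly Queries) Let $0\le\lambda<\rho$ and $K=1+(1+m\rho)\big(1+\frac{1+\rho}{\rho-\lambda}\big)$. If $\mathcal C_t$ holds and $\bar r_t(\lambda)\ge0$, then*

$$\bar r_t(\lambda)\le K\omega_t,\qquad\theta_t\in\Theta_{K\omega_t},\qquad|v(x_{v,t})-y_v|\le K\omega_t\quad\text{for all active }v.$$

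*Proof.* Put $S=\sum_iU_{g_i,t}^+$ and $\Delta=(1+m\rho)\omega_t$. Then

$$P^\star\le P(\theta_t)\le U_{f,t}+\rho S\le\mathrm{LCB}_{f,t-1}(x_{f,t})+\rho\sum_i\mathrm{LCB}_{g_i,t-1}(x_{g_i,t})^++\Delta\le P^\star+\Delta,$$

where the last step uses the choice of $\theta_t$. Thus $\bar r_t(\lambda)\le\Delta$.

Since $U_{f,t}+\lambda S\ge F^\star\ge P^\star$, we also obtain $V(\theta_t)\le S\le\Delta/(\rho-\lambda)$. Finally, $|U_{f,t}-P^\star|\le\Delta+\rho S$, active constraints satisfy $0<U_{g_i,t}\le S$, and $|v(x_{v,t})-U_{v,t}|\le\omega_t$ for active $v$. ∎

Costly queries thus lie near a level set, above a near-optimal design. The next two lemmas measure these sets. The first must be uniform, because the relevant level and design are random.

**Lemma 4.** *(Size of Level Sets) Let $v\in\mathcal F$.*

*(a) For each scale $\eta$, w.o.p., every $y\in\mathbb R$ and every axis-parallel slice $S$ of the cube of dimension $q\ge1$ satisfy*

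$$\operatorname{vol}_q\{x\in S:|v(x)-y|\le\eta\}\lesssim\eta^{\min\{1,q/\nu\}}.$$

*(b) For each dyadic scale $h$ and deterministic $A\lesssim1$, w.o.p., for all $\theta_0$ and $y$, the set*

$$\{(\theta,w):|\theta-\theta_0|\le Ah^{\max\{1,\nu/2\}},\ |v(\theta,w)-y|\le Ah^\nu\}$$

*meets $\lesssim h^{-d}$ $h$-cubes.*

*Proof.* (a) Fix $S$ and $y$, and let $N=\lceil L^2\rceil$. By Lemma 1(b), given $v(x_1),\dots,v(x_{i-1})$, the probability of $|v(x_i)-y|\le2\eta$ is at most $\sum_{l<i}\min\{1,C\eta|x_i-x_l|^{-\nu}\}$. For $i=1$, it is at most $C\eta$. Integrating successively over $x_N,\dots,x_1\in S$ gives

$$\mathbb E\big[\operatorname{vol}_q\{x\in S:|v-y|\le2\eta\}^N\big]\le\big(CNL\,\eta^{\min\{1,q/\nu\}}\big)^N.$$

Markov's inequality gives the bound with failure probability $e^{-N}$. By (3), a polynomial-size net of slices and levels suffices for uniformity.

(b) Suppose first that $\nu\le2$, so that $p_2\ge\nu$. By (3), on every cube being counted we have $|v-y|\lesssim h^{\min\{\nu,1\}}$ and $|\theta-\theta_0|\lesssim h$. By (a), these cubes have total volume $\lesssim h^{p_1+\min\{\nu,1\}}=h^{p-d}$, as required.

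Now let $\nu>2$, so that $p_2\ge2$ and $d=p_2-1$. We first claim that, on every axis-parallel line and for every $y'$, the solutions of $v=y'$ meet $\lesssim1$ grid intervals of length $h$.

Starting from $[0,1]$, bisect each dyadic interval that is longer than $h$ and contains more than $k$ solutions. In such an interval $I$, Rolle's theorem gives a zero of each derivative of $v-y'$ of order $0,\dots,k$. Hence (3) gives $|v-y'|\lesssim|I|^\nu$ on $I$. By (a) with $q=1$, only $\lesssim1$ intervals of each length are bisected. There are $O(L)$ lengths, and each terminal interval has length $h$ or contains at most $k$ solutions. This proves the claim.

Put $\psi=v(\theta_0,\cdot)-y$ and $\eta=L^Ch^{\nu/2}$, with $C$ large. By (3), it suffices to count the $h$-cubes $Q\subset[0,1]^{p_2}$ that meet $\{|\psi|\le\eta\}$. Let $M_Q=\max_Q|\psi|$. By (a), the number of cubes with $M_Q\le8\eta$ is

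$$\lesssim h^{-p_2}\eta^{\min\{1,p_2/\nu\}}\lesssim h^{-p_2+\min\{\nu,p_2\}/2}\le h^{-d}.$$

Consider a cube with $M_Q>8\eta$. The remainder of the degree-$k$ Taylor polynomial of $\psi$ is at most $\eta$ on $Q$, and its gradient is at most $\eta/h$. Equivalence of norms on polynomials therefore gives $|\nabla\psi|\le CM_Q/h$ on $Q$.

After the grid is refined by a constant factor, $Q$ contains one node with $|\psi|\le M_Q/4$ and another with $|\psi|\ge M_Q/2$. Along a grid path joining them within $Q$, the function $|\psi|$ takes a value $2^i\eta$ with $1\le i\le CL$. There are $O(h^{-d})$ grid lines and $O(L)$ such values. By the claim, each line and value accounts for $\lesssim1$ cubes. ∎

**Lemma 5.** *(Isolation of Near-Optimal Designs) For each scale $\epsilon$, there is a dyadic scale $H\lesssim\epsilon^{1/s}$ such that the expected number of $H$-cubes of $[0,1]^{p_1}$ meeting $\Theta_\epsilon$ is $\lesssim1$. The constants do not depend on $\rho$.*

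*Proof.* Condition on $g_1,\dots,g_m$. For an $H$-cube $Q$, let $B_Q$ be the event that all minimizers of $P$ lie within distance $LH$ of $Q$. At most $(CL)^{p_1}$ of these events occur together. It therefore suffices to prove

$$\mathbb P\{Q\cap\Theta_\epsilon\ne\emptyset\}\le e\,\mathbb P(B_Q)+\text{negligible}.\tag{4}$$

*Case $s=2$.* Take $H\asymp\sqrt\epsilon$. Let $\psi=(c/L)|\theta-\theta_Q|^2$, where $\theta_Q$ is the center of $Q$, with a smooth cutoff outside the unit cube. For small $c$ we have $\|\psi\|_{\mathcal H}\le1/L$.

Adding $\psi$ to $f$ adds $\psi$ to $P$. If $Q$ meets $\Theta_\epsilon$, every new minimizer satisfies $\psi\le\epsilon+cp_1H^2/L$, so it lies within $C\sqrt L\,H$ of $\theta_Q$. Now (2) gives (4).

*Case $s<2$.* Here $\nu<2$ and $s=\nu+d/2$. Take $H\asymp L^A\epsilon^{1/s}$ with a large constant $A$. If this exceeds $1$, the lemma holds with $H=1$.

Write $f=u+\tau\sum\xi_j\phi_j$ at scale $H$, with $\tau=c_0H^\nu$. W.o.p., $\|f-u\|_\infty\le\eta:=2^pL\tau$. Note that $\epsilon\le\eta$. Let $y_u$ be the value of $P^\star$ when $u$ replaces $f$, so that $|y_u-P^\star|\le\eta$.

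Let $J_Q$ consist of those $j$ for which $\phi_j$ is nonzero somewhere in $\{(\theta,w):\theta\in Q,\ |u-y_u|\le5\eta\}$. This index set does not depend on $\xi$. By Lemma 4(b), $|J_Q|\lesssim H^{-d}$ w.o.p.

Lower $\xi_j$ by $2\epsilon/\tau$ for each $j\in J_Q$. This shift has Euclidean norm $\lesssim\epsilon H^{-s}$, with a logarithmic exponent independent of $A$. The norm is therefore at most $1/L$ for large $A$.

Suppose $\theta\in Q\cap\Theta_\epsilon$. Then $|F(\theta)-P^\star|\le\epsilon$. Every $w\in\mathcal W(\theta)$ with $f(\theta,w)>F(\theta)-2\epsilon$ satisfies $|u(\theta,w)-y_u|\le3\epsilon+2\eta\le5\eta$. The shift lowers $f$ by at least $2\epsilon$ at these points and raises it nowhere. Thus $P(\theta)$ falls to at most $P^\star-\epsilon$, while $P$ is unchanged at distance more than $CH$ from $Q$. Hence $B_Q$ occurs after the shift. Applying (2) conditionally on $u$ proves (4). ∎

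**Lemma 6.** *(Queries per Cube) Let $\epsilon$ and $h$ be scales with $h^\nu\le\epsilon/L^2$. Each $h$-cube contains $\lesssim\epsilon^{-2}$ queries $x_{v,t}$, $t\le T$, with $2\beta_t^{1/2}\sigma_{v,t-1}(x_{v,t})\ge\epsilon$.*

*Proof.* Let $\mathbf K$ be the prior covariance matrix of these $N$ queries. Discarding other observations increases posterior variances, so the chain rule for determinants gives

$$cN\epsilon^2/L\le\log\det(I+\sigma_v^{-2}\mathbf K).$$

Splitting $v$ into its degree-$k$ Taylor polynomial and the remainder gives $\mathbf K\preceq2\mathbf K_1+2\mathbf K_2$. Here $\mathbf K_1$ has bounded rank and trace at most $CN$, and $\operatorname{tr}\mathbf K_2\le CNLh^{2\nu}$. The log-determinant is thus at most $CL+CN\epsilon^2/L^3$. It follows that $N\le CL^2\epsilon^{-2}$. ∎

**Theorem 2.** *(Cumulative Regret Upper Bound) Fix $0\le\lambda<\rho$. For all large $T$, uniformly over instances, CARBO satisfies*

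$$\mathbb E\sum_{t=1}^T\mathbf 1_{\mathcal C_t}\,\bar r_t(\lambda)^+\lesssim T^\kappa\qquad\text{and}\qquad\mathbb E\sum_{t=1}^Tr(\theta_t;\lambda)^+\lesssim T^\kappa.\tag{5}$$

*Proof.* Let $\epsilon_0\asymp T^{-\nu/(2\nu+D)}$ be dyadic. For dyadic $\epsilon\in[\epsilon_0,1]$, let $N_\epsilon$ count the iterations $t\le T$ at which $\mathcal C_t$ holds, $\bar r_t(\lambda)\ge0$, and $\epsilon\le\min\{\omega_t,1\}<2\epsilon$.

Since $\omega_t\le C\sqrt L$, these iterations have $K\omega_t\le\epsilon':=KL\epsilon$. By Lemma 3, the query that attains $\omega_t$ lies in the corresponding set

$$Z_v=\{(\theta,w):\theta\in\Theta_{\epsilon'},\ |v(\theta,w)-y_v|\le\epsilon'\}.$$

Let $h$ be the largest dyadic number with $h^\nu\le\epsilon/L^2$. We claim that $Z_v$ meets $\lesssim h^{-D}$ $h$-cubes in expectation. If $\epsilon'>1$, this is immediate because $h\gtrsim1$. Otherwise, Lemma 5 covers $\Theta_{\epsilon'}$ by an expected $\lesssim1$ cubes of side $H\lesssim h^{\nu/s}$.

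If $\nu\ge2$, then $H\lesssim h^{\nu/2}$, and Lemma 4(b) gives $\lesssim h^{-d}=h^{-D}$ cubes above each of them. If $\nu<2$, cover each by $\lesssim h^{-p_1(1-\nu/s)}$ cubes of side $h$ and apply Lemma 4(b) to these. Exceptional events contribute negligibly, which proves the claim.

Lemma 6 now gives $\mathbb EN_\epsilon\lesssim\epsilon^{-2-D/\nu}$. The first expectation in (5) is therefore

$$\lesssim T\epsilon_0+\sum_\epsilon\epsilon^{-1-D/\nu}\lesssim T^\kappa.$$

For the second, note that $r(\theta_t;\lambda)^+\le2\|f\|_\infty+\lambda\sum_i\|g_i\|_\infty$, which is square integrable. By the Cauchy–Schwarz inequality and Lemma 2, the events $\mathcal C_t^c$ contribute at most $C\sum_t(t+1)^{-3/2}$. ∎

**Remark 1.** If $p_2=1$ and $\nu\ge1$, append an uncertain coordinate that is always zero. The restriction of a Matérn field to a hyperplane is again Matérn, so the upper bounds apply with $p_2=2$ in (1). The resulting $D=1+p_1(1-\nu/s)^+$ is still smaller than the original $p$. We do not claim that this value is optimal.

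### 4.3 | Rate of convergence to a constrained robust global minimum

We now pass to the weight $\rho$ used by the algorithm, which gives the regret studied in Ref. [4]. The event $\mathcal C=\bigcap_t\mathcal C_t$ has probability at least $1-\alpha$.

**Theorem 3.** *(Convergence Rate of CARBO) Almost surely on $\mathcal C\cap\{F^\star<\infty,\ \bar\rho<\rho\}$,*

$$\sum_{t=1}^Tr(\theta_t;\rho)=\tilde O(T^\kappa),\qquad\sum_{t=1}^T\big(|F(\theta_t)-F^\star|+V(\theta_t)\big)=\tilde O(T^\kappa),$$

$$|F(\theta_T^r)-F^\star|+V(\theta_T^r)=\tilde O\big(T^{-\nu/(2\nu+D)}\big).$$

*The implied constants may depend on the realization. Every limit point of $\theta_T^r$ is a global solution.*

*Proof.* Apply Markov's inequality and the Borel–Cantelli lemma to (5) along $T=2^j$, allowing an extra factor $j^2$. Almost surely on $\mathcal C$, we obtain $\sum_{t\le T}\bar r_t(\lambda)^+=\tilde O(T^\kappa)$ for every rational $\lambda\in[0,\rho)$.

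Choose such a $\lambda\ge(\bar\rho+\rho)/2$. The function $\bar r_t(\cdot)$ is affine, nondecreasing, and nonnegative at $\bar\rho$. Hence $r(\theta_t;\rho)\le\bar r_t(\rho)\le2\bar r_t(\lambda)$, which proves the first bound.

The recommendation minimizes $\bar r_t(\rho)$, so $r(\theta_T^r;\rho)=\tilde O(T^{\kappa-1})$. The other two bounds follow from

$$V(\theta)\le\frac{r(\theta;\rho)}{\rho-\bar\rho},\qquad|F(\theta)-F^\star|\le r(\theta;\rho)+\rho V(\theta).$$

Lower semicontinuity of $F$ and $V$ gives the last assertion. ∎

### 4.4 | Matching lower bound

The hard instance gives each of many designs its own random list of scenarios. The chance that such a design performs well depends on the sublevel volume

$$\pi_\theta(y)=\operatorname{vol}\{w\in[0,1]^{p_2}:f(\theta,w)\le y\}.$$

We first show that this volume has smoothness $s$ in $\theta$, even when $f$ is rougher.

Let $\theta_c$ be the center of $[0,1]^{p_1}$. Put $f_\circ(\theta,w)=w_1+|\theta-\theta_c|^2/p_1$ and $\delta_0=1/(200p_1)$. Let $\|\cdot\|_*$ be the uniform norm on the cube if $\nu\le1$, and the $C^1$ norm if $\nu>1$. Define $\mathcal E=\{\|f-f_\circ\|_*\le2\delta_0\}$.

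For each scale $\eta$, on $\mathcal E$ and outside a negligible event,

$$\operatorname{vol}\{w:|f(\theta,w)-y|\le\eta\}\lesssim\eta\quad\text{for all }\theta,y.\tag{6}$$

This follows from Lemma 4(a) if $\nu\le1$, and from $\partial_{w_1}f\ge1/2$ if $\nu>1$. Write $\Delta_\delta^2a(\theta)=a(\theta+\delta)+a(\theta-\delta)-2a(\theta)$.

**Lemma 7.** *(Smoothness of Sublevel Volumes) Let $H$ be a scale. On $\mathcal E$ and outside a negligible event, $|\Delta_\delta^2\pi_\theta(y)|\lesssim H^s$ for all $y\in[1/2,3/4]$, $|\delta|\le H$, and $\theta\pm\delta\in[0,1]^{p_1}$.*

*Proof.* By (3), (6), and a polynomial-size net, it suffices to treat fixed $\theta,\delta,y$. The Matérn kernel is the scale mixture

$$\mathsf k_f(x,x')=\int_0^\infty e^{-|\Lambda(x-x')|^2/\ell^2}a(\ell)\,d\ell,\qquad a(\ell)=C\ell^{2\nu-1}e^{-\ell^2},$$

where $\Lambda$ is a fixed invertible matrix. Realize $f$ as the limit, as $\ell\downarrow0$, of smooth Gaussian fields $f_\ell$ with independent increments in $\ell$. The covariance of $f_\ell$ is the part of this integral over $[\ell,\infty)$.

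Put $\bar\ell=\min\{\ell,1\}$, $\varsigma_\ell^2=\int_0^\ell a\asymp\bar\ell^{2\nu}$, and $\ell_0=H^{s/\nu}$. Apply (G2), together with Lévy's maximal inequality on each dyadic range of $\bar\ell$. W.o.p., for all $\ell\ge\ell_0$,

$$\|f-f_\ell\|_\infty\lesssim\bar\ell^{\,\nu},\qquad\|\nabla^jf_\ell\|_\infty\lesssim\bar\ell^{\,\min\{\nu,1\}-j}\quad(j=1,2,3).\tag{7}$$

If $\nu>1$, we also have $\|\nabla(f-f_\ell)\|_\infty\lesssim\bar\ell^{\,\nu-1}$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $z_\ell=(y-f_\ell)/\varsigma_\ell$. The process

$$Y_\ell=\Delta_\delta^2\int\Phi(z_\ell(\theta,w))\,dw$$

is the conditional expectation of $\Delta_\delta^2\pi_\theta(y)$ given the scales above $\ell$. It is a continuous martingale as $\ell$ decreases, with $Y_\infty=0$. By (6) and (7), $|Y_{\ell_0}-\Delta_\delta^2\pi_\theta(y)|\lesssim\ell_0^\nu=H^s$.

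Let $e_\ell$ be a Hilbert-space feature map of the Gaussian kernel at scale $\ell$. Itô's formula gives the quadratic variation

$$\langle Y\rangle_{\ell_0}=\int_{\ell_0}^\infty\|\Delta_\delta^2\Psi_\ell(\theta)\|^2a(\ell)\,d\ell,\qquad\Psi_\ell(\theta)=\int\frac{\varphi(z_\ell(\theta,w))}{\varsigma_\ell}\,e_\ell(\theta,w)\,dw.$$

We claim that, on $\mathcal E$ and the events above, uniformly in $\theta$,

$$\|\nabla^j\Psi_\ell(\theta)\|\lesssim\bar\ell^{\,d/2-j}\qquad(j=0,2).\tag{8}$$

Fix a large constant $A$. For $\ell\ge L^{-A}$, direct differentiation proves (8). For smaller $\ell$, replace $\varphi$ by a smooth truncation $\tilde\varphi$ that agrees with it on $[-L,L]$ and vanishes outside $[-2L,2L]$. This changes $\Psi_\ell$ and its first two derivatives negligibly.

We show that each component of $\nabla^j\Psi_\ell(\theta)$ is then a sum of boundedly many terms

$$\int\ell^{|\gamma|}\partial^\gamma e_\ell(\theta,w)\,\mu(dw),\qquad|\gamma|\le j,\tag{9}$$

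where $|\mu|$ has total mass $\lesssim\ell^{-j}$ and gives mass $\lesssim\ell^{d-j}$ to every cube of side $\ell$.

If $\nu\le1$, differentiate under the integral. By (7), $|\nabla^iz_\ell|\lesssim\ell^{-i}$ for $i=1,2$. The measures thus have densities $\lesssim\ell^{-\nu-j}$, supported where $|f-y|\lesssim\ell^\nu$. The two mass bounds follow from (6) and $d=p_2-\nu$.

If $\nu>1$, then $f_\ell$ is $C^1$-close to $f_\circ$, because $A$ is large. Write $w=(w_1,w')$. For $|z|\le2L$, the equation $f_\ell=y-\varsigma_\ell z$ has a unique solution $w_1=\chi(\theta,w',z)\in(0,1)$, and $\partial_{w_1}f_\ell\ge1/2$. Changing variables gives

$$\Psi_\ell(\theta)=\iint\tilde\varphi(z)\,\frac{e_\ell}{\partial_{w_1}f_\ell}(\theta,\chi,w')\,dw'\,dz.$$

Implicit differentiation and (7) give $|\nabla_\theta^i\chi|\lesssim\ell^{1-i}$ for $i=1,2$. Differentiating $j$ times therefore produces terms (9) with coefficients $\lesssim\ell^{-j}$ against $dw'\,dz$. A cube of side $\ell$ confines $w'$ to volume $\ell^{p_2-1}=\ell^d$, which gives the mass bounds again.

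The inner product of the integrands of (9) at two points $w$ and $\tilde w$ is at most $Ce^{-c|w-\tilde w|^2/\ell^2}$ in absolute value. Hence the squared norm of (9) is $\lesssim\ell^{-j}\ell^{d-j}$, which proves (8). It follows that

$$\langle Y\rangle_{\ell_0}\lesssim H^4+\int_{\ell_0}^1\ell^{2\nu+d-1}\min\{1,H/\ell\}^4\,d\ell\lesssim H^{2s}.$$

The exponential inequality for continuous martingales, $\mathbb P\{|Y_{\ell_0}|\ge L\sqrt b,\ \langle Y\rangle_{\ell_0}\le b\}\le2e^{-L^2/2}$ for $b>0$, completes the proof. ∎

**Theorem 4.** *(Lower Bound for All Algorithms) For every large $T$, there is an instance, with $\Theta$ and all $\mathcal W(\theta)$ finite, that has the following property. Let any algorithm know the instance, evaluate each function $T$ times anywhere in the cube, and output $\hat\theta\in\Theta$. Then*

$$\mathbb P\big\{F(\hat\theta)-F^\star\ge L^{-C}\,T^{-\nu/(2\nu+D)}\big\}\ge c.\tag{10}$$

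*Consequently, every algorithm has $\mathbb E\sum_{t\le T}r(\theta_t;\lambda)^+\gtrsim T^\kappa$ on this instance, for all $\lambda\ge0$.*

*Proof.* The cumulative bound follows from (10) by outputting the design of a uniformly random iteration. With positive probability, independently of $f$, all $g_i$ are negative on the whole cube. We may therefore assume $m=0$.

Take a dyadic $h\asymp(TL^A)^{-1/(2\nu+D)}$. The constant $A$ is chosen in Step 5, and the logarithmic exponents before that point do not depend on it.

*Step 1: Reduction to a decision tree.* Choose $\tau\asymp h^\nu$ so that $\sqrt2\tau\le c_0h^\nu$ and $N=\sigma_f^2/(2\tau^2)$ is an integer. By Lemma 1, write $f=u_0+\sqrt2\tau\sum\zeta_j\phi_j$.

For each $j$, prepare a list with entries $\zeta_j+\sqrt N z_{j,l}$, $l\ge1$, where the $z_{j,l}$ are independent standard normals. Answer a query at $x$ by replacing each $\zeta_j$ with $\phi_j(x)\ne0$ by the next unused entry of its list. Since $\sum\phi_j^2=1$, the answer has exactly the prescribed noise law.

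Reveal $u_0$ and the first $N$ entries of every list for free. Each $\zeta_j$ then has posterior variance $1/2$, so

$$f=u+\tau\sum_j\xi_j\phi_j,$$

where $u$ is known and the $\xi_j$ are independent standard normals, independent of the free data. Reveal $\xi_j$ when list $j$ is first read beyond its free part. This happens for at most $B=2^pT/N\le CTh^{2\nu}$ indices.

Given the instance, the free data, the remaining $z_{j,l}$, and its random seed, the algorithm is thus a decision tree that reads at most $B$ coordinates of $\xi$.

*Step 2: Regular coarse fields.* Put $n=\lceil L^5/\tau\rceil$, $\eta=2^pL\tau$, and

$$\bar\pi_\theta(y)=\mathbb E[\pi_\theta(y)\mid u]=\int\Phi\big((y-u(\theta,w))/\tau\big)\,dw.$$

Let $H=L^{-C}\tau^{1/s}$ with $C$ large. Call $u$ *regular* if $\|u-f_\circ\|_*\le\delta_0$ and

$$|\Delta_\delta^2\bar\pi_\theta(y)|\le1/n\quad\text{for all }\theta,\delta,y\text{ as in Lemma 7},\tag{11}$$

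$$\operatorname{vol}\{w:|u(\theta,w)-y|\le\eta\}\lesssim\tau\quad\text{for all }\theta,y.\tag{12}$$

The field $u$ is regular with probability at least $c$. Indeed, w.o.p. we have $\|f-u\|_\infty\le\eta$ and $\|f-u\|_*=o(1)$. By (G3), the first requirement therefore has probability at least $c$, and it implies $\mathcal E$ outside a negligible event. Then (6) gives (12). By Markov's inequality, outside a negligible set of such $u$, the conclusion of Lemma 7 fails with negligible conditional probability. Taking conditional expectations gives (11).

Fix a regular $u$. For $y\in[0.49,3/4]$,

$$\big|\bar\pi_\theta(y)-y+|\theta-\theta_c|^2/p_1\big|\le2\delta_0.\tag{13}$$

In this range, $\bar\pi_\theta(y)\ge1/5$, and every maximizer in $\theta$ is within $0.15$ of $\theta_c$. By (12), $\partial_y\bar\pi_\theta(y)\lesssim1$.

From now on, condition on $|\xi_j|\le L$ for all $j$. This preserves independence, changes probabilities negligibly, and ensures $\|f-u\|_\infty\le\eta$. We keep the integral formula as the definition of $\bar\pi$.

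*Step 3: The random instance.* Independently of everything above, draw $U$ uniformly from $[0.4,0.6]$ and set $M=\lceil e^{nU}\rceil$. Let $\Theta$ consist of $M$ independent uniform points $\vartheta_1,\dots,\vartheta_M$ of $[0,1]^{p_1}$. Let each $\mathcal W(\vartheta_i)$ consist of $n$ independent uniform points of $[0,1]^{p_2}$.

Define the decreasing function $y(\cdot)$ by $\int\bar\pi_\theta(y(a))^n\,d\theta=e^{-na}$. By (13), it maps $[0.4,0.61]$ into $[1/2,3/4]$. Consequently,

$$\mathbb E_U\big[y(U)-y(U+L^2/n)\big]\le2L^2/n\le2\tau/L^3.$$

By Markov's inequality, with probability at least $1-2/L$, the level $y_1=y(U)$ satisfies

$$1\le M\int\bar\pi_\theta(y_1)^n\,d\theta\le2,\qquad M\int\bar\pi_\theta(y_1-\tau/L^2)^n\,d\theta\le2e^{-L^2}.\tag{14}$$

Fix such a $U$. Applying (11) at a maximizer shows that $\bar\pi_\theta(y_1)$ is within $1/n$ of its maximum on a ball of radius $H$. Thus (14) also gives

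$$M\max_\theta\bar\pi_\theta(y_1)^n\le CH^{-p_1}.\tag{15}$$

*Step 4: Moment estimates.* Changing $\xi_j$ changes $\pi_\theta(y)$ by at most

$$b_j(\theta,y)=\operatorname{vol}\{w:\phi_j(\theta,w)\ne0,\ |u(\theta,w)-y|\le\eta\}.$$

We have $b_j\lesssim\tau h^d$. For $\nu\le1$ this follows from the volume of the support, and for $\nu>1$ from $\partial_{w_1}u\ge1/2$. By (12), $\sum_jb_j\lesssim\tau$. Therefore $n^2\sum_jb_j^2\lesssim h^d$, which tends to zero polynomially.

McDiarmid's bounded-differences inequality [26] states that $\mathbb Ee^{a(\pi-\mathbb E\pi)}\le\exp(a^2\sum b_j^2/8)$ for all real $a$. Combine it with $\pi^i\le z^ie^{i(\pi-z)/z}$ at $z=\bar\pi_\theta(y_1)\ge1/5$. This gives

$$\mathbb E_\xi\,\pi_\theta(y_1)^{n-1}\le C\,\bar\pi_\theta(y_1)^n.\tag{16}$$

Let $f'$ be formed from $u$ and an independent copy of $\xi$, and let $\pi_\theta^{(2)}$ be the volume of $\{w:f\le y_1,\ f'\le y_1\}$. Uniformly in $z$,

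$$\Phi(z)^2\le\Phi(z-L^{-2})+\text{negligible}.$$

For $|z|\le L$, this follows from $\Phi(z)\Phi(-z)\ge c\varphi(z)/L$ and $\Phi(z)-\Phi(z-L^{-2})\le C\varphi(z)/L^2$. For $|z|>L$, the Gaussian tails are negligible.

Hence $\mathbb E\pi_\theta^{(2)}\le\bar\pi_\theta(y_1-\tau/L^2)+\text{negligible}$. The argument for (16), applied to both copies of $\xi$, gives

$$\mathbb E\big(\pi_\theta^{(2)}\big)^n\le C\,\bar\pi_\theta(y_1-\tau/L^2)^n.\tag{17}$$

*Step 5: No algorithm reaches level $y_1$.* Put $q_i=\mathbb P_\xi\{F(\vartheta_i)\le y_1\}$. Let $J_i$ consist of those $j$ for which some $w\in\mathcal W(\vartheta_i)$ has $\phi_j(\vartheta_i,w)\ne0$ and $|u(\vartheta_i,w)-y_1|\le\eta$. The event $F(\vartheta_i)\le y_1$ depends only on the coordinates of $\xi$ in $J_i$.

The event that the tree either reads a coordinate in $J_i$ or outputs $\vartheta_i$ depends only on the coordinates outside $J_i$. To see this, stop the tree just before its first read in $J_i$. The two events are therefore independent. With $X_j=\sum_iq_i\mathbf 1\{j\in J_i\}$, we obtain

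$$\mathbb P_\xi\{F(\hat\theta)\le y_1\}\le\sum_iq_i\Big(\mathbb P_\xi\{\hat\theta=\vartheta_i\}+\sum_{j\in J_i}\mathbb P_\xi\{\xi_j\text{ is read}\}\Big)\le\max_iq_i+B\max_jX_j.\tag{18}$$

Now average over the designs and scenarios. By (14) and (17),

$$\mathbb E\sum_iq_i^2=M\int\mathbb E\big(\pi_\theta^{(2)}\big)^n\,d\theta\le Ce^{-L^2}.$$

Thus $\mathbb E\max_iq_i$ is negligible. Each $X_j$ is a sum of independent terms, so its variance is negligible too. There are polynomially many indices $j$, and hence $\mathbb E\max_jX_j\le\max_j\mathbb EX_j+\text{negligible}$.

The function $b_j(\cdot,y_1)$ is supported on a set of volume at most $Ch^{p_1}$. A union bound over the $n$ scenarios, followed by (14)–(16), gives

$$\mathbb EX_j\le M\int n\,b_j(\theta,y_1)\,\mathbb E_\xi\pi_\theta(y_1)^{n-1}\,d\theta\lesssim h^d\min\{1,(h/H)^{p_1}\}\lesssim h^D.$$

The right side of (18) therefore has mean $\lesssim Th^{2\nu+D}\asymp L^{-A}$. Fix $A$ large enough that this mean tends to zero.

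*Step 6: A better design exists.* Since $\partial_y\bar\pi_\theta\lesssim1$, there is a deterministic $\epsilon\gtrsim\tau$ with $\bar\pi_\theta(y_1-\epsilon)\ge\bar\pi_\theta(y_1)-1/n$ for all $\theta$. By the concentration in Step 4,

$$\pi_\theta(y_1-\epsilon)\ge\bar\pi_\theta(y_1)-2/n$$

holds for each $\theta$ with probability $1-o(1)$, uniformly in $\theta$. By Markov's inequality, with probability $1-o(1)$ it holds on a set carrying half of $\int\bar\pi_\theta(y_1)^n\,d\theta$. In that case, (14) gives

$$M\int\pi_\theta(y_1-\epsilon)^n\,d\theta\ge\tfrac12(1-10/n)^n\ge e^{-11}.$$

Given $f$, each design independently satisfies $F(\vartheta_i)\le y_1-\epsilon$ with probability $\int\pi_\theta(y_1-\epsilon)^n\,d\theta$. Hence $F^\star\le y_1-\epsilon$ with probability at least $c$.

Finally, let $\mathcal R$ be the event that $u$ is regular and (14) holds. Given $U$ and the instance, (18) shows that every algorithm has $F(\hat\theta)-F^\star\ge\epsilon$ with probability at least

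$$\mathbb E\Big[\mathbf 1_{\mathcal R}\Big(\mathbf 1\{F^\star\le y_1-\epsilon\}-\max_iq_i-B\max_jX_j\Big)\,\Big|\,U,\Theta,\mathcal W\Big]-o(1).$$

This expression does not involve the algorithm, and its mean is at least $c$. It is therefore at least $c$ for some deterministic instance. Since $\epsilon\gtrsim h^\nu\gtrsim T^{-\nu/(2\nu+D)}$, this proves (10). ∎

## 5 | PRACTICAL CONSIDERATIONS

### 5.1 | Choice of penalty weight

Theorem 3 requires $\rho>\bar\rho$, and $\bar\rho$ is unknown. For the cumulative guarantee, one can instead run CARBO with $\rho_t=\lceil\log(t+2)\rceil$.

Only $O(L)$ weights then occur up to time $T$. With $\lambda=\rho_t/2$, Lemma 3 has $K\lesssim1$, and Lemmas 4–6 are uniform in the weight. Applying the proof of Theorem 2 to each weight gives $\mathbb E\sum_{t\le T}r(\theta_t;\rho_t/2)^+\lesssim T^\kappa$.

Once $\lambda\ge2\bar\rho+1$, we have $r(\theta;\lambda)\ge|F(\theta)-F^\star|+V(\theta)$. Theorem 1 and the Borel–Cantelli argument of Theorem 3 therefore yield

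$$\sum_{t\le T}\big(|F(\theta_t)-F^\star|+V(\theta_t)\big)=\tilde O(T^\kappa)$$

almost surely whenever the problem is feasible.

### 5.2 | Size of the improvement

Table 1 compares the exponents. Both case studies in Ref. [4] have $p_1=p_2=2$.

**TABLE 1** Exponent of $T$ in the cumulative regret

| $\nu$ | $(p_1,p_2)$ | Bound from Ref. [4] | Optimal exponent $\kappa$ |
|---|---|---|---|
| 1/2 | (2, 2) | 0.900 | 0.865 |
| 3/2 | (2, 2) | 0.786 | 0.667 |
| 5/2 | (2, 2) | 0.722 | 0.583 |
| 5/2 | (10, 2) | 0.853 | 0.583 |

### 5.3 | Scope of the results

The rate is optimal in the worst case over instances, with the functions drawn from the prior. The hard instances depend on $T$, contain exponentially many designs, and have highly irregular maps $\mathcal W$. Particular instances can be easier, as the nominal results [6,12,13] show. The upper bounds assume known hyperparameters and exact solution of the subproblems. Their constants and logarithmic factors depend on both $p_1$ and $p_2$.

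## 6 | CONCLUSIONS AND FUTURE WORK

For Matérn priors with $p_2\ge2$ or $\nu<1$, constrained robust BO with decision-dependent uncertainty has optimal regret $T^{(\nu+D)/(2\nu+D)}$ up to logarithmic factors, with $D$ given by (1). CARBO attains this rate without a constraint qualification. When $p_2=1$ and $\nu\ge1$, we improve the earlier exponent but do not determine the optimal one. It also remains to find the correct logarithmic factors and to determine whether the worst-case rate can occur with convex uncertainty sets.
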